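# Worst-Case Round Complexity of High-Dimensional Non-Convex Over-the-Air Federated Learning with Noisy Uplink and Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-layer designs for over-the-air federated learning spend local computation to make up for weak channels. We determine how far this can go in the worst case. There are $m$ devices with $L$-smooth non-convex losses on $\mathbb R^q$ and initial gap $\Delta$. Each round has $q$ channel uses in each direction under a hard power constraint. All devices have uplink signal-to-noise ratio (SNR) of order $\gamma_u$ and downlink SNR of order $\gamma_d$. With $K=L\Delta/\varepsilon^2$, the optimal number of rounds for finding an $\varepsilon$-stationary point is
$$\Theta\Big(K\Big(1+\frac1{m\gamma_u}+\frac1{\gamma_d}\Big)\Big).$$
This holds when $K\gtrsim m\log m$, when $q/K$ and $q\gamma_u,q\gamma_d$ exceed logarithmic factors, and when relative channel estimation errors are below a small multiple of $1/m$ on the uplink and a small constant on the downlink. The converse allows arbitrary encoders and unlimited local computation. The matching scheme uses one exact local gradient per update. If local gradients are bounded by $G\gtrsim\varepsilon\log^4K$, the factor $1/m$ becomes $\min\{m,G/\varepsilon\}/m^2$, up to $\log^4K$. For large $K$ and the same range of dimensions, two devices on a digital link need $\Theta(qK)$ bits.

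## I. Introduction

Over-the-air federated learning (OTA-FL) lets the wireless channel add the devices' updates on their way to a parameter server (PS). Mao and Yener [1], building on [2], design the learning algorithm together with the physical layer. Their devices adapt the number of local steps to the power budget, and a reconfigurable intelligent surface (RIS) strengthens the links. Their analysis covers non-convex heterogeneous losses, noise in both directions and imperfect channel state information (CSI). Like other analyses of two noisy links [3], it gives an upper bound for a particular algorithm. That bound contains terms that do not vanish as training continues.

The question behind this design is still unanswered. What is the best performance of any joint design, and how much transmit power can local computation replace? An answer needs a lower bound that restricts neither what a device computes nor how it encodes the result.

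Existing lower bounds impose such restrictions or concern other tasks. For over-the-air optimization, [4] treats convex losses accessed through a gradient oracle. The chain construction of [5] shows that order $K$ gradient evaluations are needed in non-convex problems. Distributed lower bounds [6], [7] constrain the updates that an algorithm may form. The bounds of order $qK$ in [8]–[10] also prescribe the compression rule. Unrestricted bit lower bounds are known for convex losses, where they are linear in the dimension and logarithmic in the accuracy [11], [12]. Exponential bounds are known for global non-convex minimization [12] and for discrete local search [13]. None of these gives a cost of $q$ for each of the $K$ steps of smooth optimization.

The contributions are as follows.

- **A converse for all protocols (Theorem 2).** In high dimension, with bounded channel gains and a hard power constraint, we lower bound the number of rounds in terms of both SNRs. Each device may know its entire loss and compute without limit.
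- **A matching design (Theorem 1).** An analog scheme with sufficiently accurate CSI reaches the target accuracy without an error floor. In the regime of the abstract, it matches the converse up to constants. Aggregation over $m$ devices is then worth a factor $m$ in uplink power, although coherent combining suggests $m^2$. Additional devices are worth nothing on the downlink.
- **Bit complexity (Theorem 3).** For $q\gtrsim K\log K\log q$, the randomized two-party communication complexity of finding a stationary point is $\Theta(qK)$.

The main new tool is a multiscale embedding of a search problem into a sum of two smooth functions. It creates no stationary points other than those that reveal the solution, and it loses only a constant factor. Storing a communication problem in the coordinates of a search space is an idea from [13], [14]. Our analysis of the search problem draws on pointer chasing [15], the information argument for set disjointness [16], and channel simulation by rejection sampling [17]. The design combines recursive gradient estimation [18] with modulo modulation [19], [20].

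Section II gives the model and Section III the design. Section IV states the convergence results, Section V treats digital links, and Section VI concludes. The proofs are in Appendices A–E. Throughout, $c$ and $C$ are positive absolute constants, taken sufficiently small and sufficiently large, respectively, when they occur in hypotheses.

## II. System Model

### A. Federated Learning Model

Device $i\in[m]$, where $m\ge2$, holds a differentiable loss $F_i:\mathbb R^q\to\mathbb R$. The global loss is $F=\frac1m\sum_iF_i$.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** $F(0)-\inf F\le\Delta$.

**Assumption 3.** $\|\nabla F_i(w)\|\le G$ for all $i$ and $w$. We allow $G=\infty$.

The PS must output $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$. Write
$$K=L\Delta/\varepsilon^2,\qquad \kappa=\min\{m,G/\varepsilon\}.$$

### B. RIS-Assisted Communication Model

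In round $t$, the PS broadcasts $\mathbf x_t^d\in\mathbb C^q$. The devices then simultaneously send $\mathbf x_t^i\in\mathbb C^q$. Device $i$ and the PS receive, respectively,
$$\mathbf y_t^{d,i}=h_t^{d,i}\mathbf x_t^d+\mathbf z_t^{d,i},\qquad \mathbf y_t^u=\sum_ih_t^{u,i}\mathbf x_t^i+\mathbf z_t^u .$$
The noises are independent $\mathcal{CN}(0,I_q)$ vectors. Every transmitted vector satisfies $\|\mathbf x\|^2\le q$. We impose this for every realization, whereas [1] writes the constraint in expectation.

The gains are effective gains that include the transmit power and the RIS. Thus $|h|^2$ is a received SNR.

### C. Protocols

All parties share common randomness, which may include the fading coefficients and their estimates. A device's signal is any measurable function of its loss, the common randomness and its received signals. The PS's signals and output are any measurable functions of the common randomness and its received signals.

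The gains may also depend on the PS's past observations, which allows adaptive RIS control. There is no side channel, so a device learns of such decisions only through the downlink.

A protocol *succeeds* if it finds an $\varepsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Let $T^*$ be the least number of rounds of a successful protocol.

## III. Joint Communication and Learning Design

The design uses the following channel conditions. The converse does not need them.

**Assumption 4.** The gains and their estimates are fixed in advance, and each device knows its own estimates. They satisfy $|\hat h_t^{u,i}|^2\ge\gamma_u$, $|\hat h_t^{d,i}|^2\ge\gamma_d$, and
$$|h_t^{u,i}/\hat h_t^{u,i}-1|\le c/\kappa,\qquad |h_t^{d,i}/\hat h_t^{d,i}-1|\le c .$$

### A. Linear Transmission

For real $\xi_i$ with $\|\xi_i\|\le\sqrt q$, device $i$ sends $\sqrt{\gamma_u}\,\xi_i/\hat h_t^{u,i}$. After rescaling, taking real parts and averaging $n$ repetitions, the PS obtains
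$$\sum_i(1+\delta_i)\xi_i+\mathcal N\big(0,I/(2n\gamma_u)\big),\qquad|\delta_i|\le c/\kappa .$$
It can therefore estimate the average of vectors of norm at most $\varrho$. The error consists of a bias of norm at most $c\varrho/\kappa$ and isotropic Gaussian noise with
$$\mathbb E\|\text{noise}\|^2=\frac{\varrho^2}{2nm^2\gamma_u}. \tag{1}$$
On the downlink, each device divides by its own estimate. This gives the same kind of channel with one sender.

### B. Modulo Transmission

Linear transmission of increments accumulates noise. The following primitive removes it.

**Lemma 1.** Suppose a receiver knows the sum of the senders' vectors to within a public radius $\varrho$. Consider either the downlink, with $\gamma=\gamma_d$, or the uplink when $\kappa=m$, with $\gamma=\gamma_u$. Under Assumption 4, $O(1+1/\gamma)$ rounds reduce the error to $\varrho/100$, except with probability $Ce^{-cq}$. The transmitted signals do not depend on the receiver's estimate.

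*Proof.* See Appendix A.

### C. The Algorithm

**Algorithm 1.** The PS and all devices start at $0$. At update $j=0,1,\dots$:

1. Device $i$ evaluates $\nabla F_i(w_j^i)$ at its copy $w_j^i$ of the model.
2. If $\lceil\kappa\rceil$ divides $j$, the PS refreshes its estimate $\hat g_j$ of the average gradient. It uses Lemma 1 if $\kappa=m$, and linear transmission otherwise.
3. For other $j$, the devices send $\nabla F_i(w_j^i)-\nabla F_i(w_{j-1}^i)$ linearly. The PS adds the estimated average to $\hat g_{j-1}$.
4. If $\|\hat g_j\|\le3\varepsilon/4$, the PS outputs $w_j$. Otherwise it sets $w_{j+1}=w_j-\frac{\varepsilon}{2L}\hat g_j/\|\hat g_j\|$.
5. The PS updates all copies with one broadcast of Lemma 1, using $\varrho=\varepsilon/L$.

A sender transmits zero whenever its prescribed signal would violate the power constraint.

## IV. Convergence Analysis

### A. Main Results

**Theorem 1 (Achievability).** Suppose Assumptions 1–4 hold, $G\ge2\varepsilon$, $K\ge\kappa\log\kappa$ and $q\ge C\log(mK)$. Then Algorithm 1 succeeds within
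$$CK\Big(1+\frac{\kappa}{m^2\gamma_u}+\frac1{\gamma_d}\Big)$$
rounds.

*Proof.* See Appendix A.

For the converse, put
$$\lambda=\log\big(mq(1+\gamma_u)\big),\qquad \kappa_-=\min\Big\{m,\frac{G}{\varepsilon\log^4K}\Big\}.$$

**Theorem 2 (Converse).** Suppose that $|h_t^{u,i}|^2\le\gamma_u$ and $|h_t^{d,i}|^2\le\gamma_d$ always hold, and that
$$K\ge C,\quad G\ge C\varepsilon\log^4K,\quad K\ge C\kappa_-,\quad q\ge C\lambda K\log K,\quad \gamma_u,\gamma_d\ge\lambda/q .$$
Then every successful protocol uses at least
$$cK\Big(1+\frac{\kappa_-}{m^2\gamma_u}+\frac1{\gamma_d}\Big)$$
rounds.

*Proof.* See Appendix D.

**Corollary 1.** Suppose the squared gains lie in $[\gamma_u/2,\gamma_u]$ and $[\gamma_d/2,\gamma_d]$. Suppose Assumption 4 holds with SNRs $\gamma_u/4$ and $\gamma_d/4$, the conditions of Theorem 2 hold, and $K\ge\kappa\log\kappa$. If $G\ge m\varepsilon\log^4K$, and in particular if $G=\infty$, then
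$$T^*=\Theta\Big(K\Big(1+\frac1{m\gamma_u}+\frac1{\gamma_d}\Big)\Big).$$
For smaller $G$, the bound in Theorem 1 is optimal up to a factor $O(\log^4K)$ in its uplink term and a constant factor in the other two terms.

Three consequences hold in this regime.

First, Algorithm 1 takes no extra local steps. No rule for choosing local steps can therefore improve the worst-case order, apart from the stated logarithmic factor.

Second, for $G\le m\varepsilon$ the uplink term is $L\Delta G/(\varepsilon^3m^2\gamma_u)$, up to that factor. The coherent gain $m^2$ thus comes with an additional factor $G/\varepsilon$.

Third, the bounds say how strong an RIS must be. If the direct gain is at most $h_0$ and each of $N$ reflected paths has gain at most $h_1$, every configuration has SNR at most $(h_0+Nh_1)^2$. For $G=\infty$, the noiseless order $K$ is attained exactly when $\gamma_d\gtrsim1$ and $\gamma_u\gtrsim1/m$.

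### B. Structure of the Converse

Consider the tree of strings over $[Q]$ of length at most $R$. Alice holds a value $X_\tau\in[M]\cup\{\bot\}$ at each node $\tau$. Bob holds a bit $v_\tau$ at each non-root node and a table $b_\tau:[M]\to[Q]$ at each internal node.

The input is *valid* if there is a path $s_0=\varnothing,s_1,\dots,s_R$ with two properties:

- $X_{s_k}\ne\bot$ for all $k$, and $s_{k+1}$ is $s_k$ followed by the symbol $b_{s_k}(X_{s_k})$.
- A non-root node $\tau$ has both $X_\tau\neq\bot$ and $v_\tau=1$ exactly when it lies on this path.

The task is to output $s_R$.

**Lemma 2 (Embedding).** There are absolute constants $c_0,C_0$ with the following property. Let $R=2^r\ge2$, $Q,M\ge2$, and $q\ge C_0(\log M+R\log Q\log R)$. There are smooth functions $f_A,f_B$ on $\mathbb R^q$, depending only on Alice's and Bob's input respectively, such that:

1. For all inputs, their Hessians have norm at most $C_0$ and their gradients have norm at most $C_0\log^4R$.
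2. The sum $f=f_A+f_B$ satisfies $f(0)-\inf f\le C_0R$.
3. For valid inputs, a fixed decoding map recovers $s_R$ from any $w$ with $\|\nabla f(w)\|\le c_0$.

*Proof.* See Appendix B.

The difficulty is that $f$ must fall by order $R$ along a path that neither party can recognize alone, while a test at unit scale can change a smooth function only by $O(1)$. We use a binary hierarchy of checkpoints. The checkpoint for $2^\ell$ steps has scale $2^\ell/(\ell+1)^2$. This is large enough to carry a reward of order $2^\ell$ with bounded curvature. It is also small enough that the relative cost of writing checkpoints is summable over $\ell$.

To analyze the search problem, define a *process* to be a sequence of messages from Alice, Bob and Nature. The preceding transcript determines the next sender. Given that transcript, a party's message has a density depending only on that party's input, and Nature's messages depend on neither input. The output is a function of the transcript.

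Suppose the transcript is divided into $R$ consecutive epochs. We call the process $(J,S,\delta)$-*limited* if the following hold.

- **(A)** Each message of Alice or Bob has a reference law that depends only on the preceding transcript. Its relative entropy from this law has a bound that is uniform over inputs. These bounds sum to at most $J$ along every transcript.
- **(B)** For each epoch and preceding transcript, there are a random seed $U$, independent of the inputs, and a *sketch* $\phi(v,b,U)$ taking at most $e^S$ values. For all inputs, the epoch can be generated from $(X,U,\phi)$ and fresh randomness within total variation distance $\delta$.

**Lemma 3 (Search).** Let $J\ge1$, $Q\ge CR^4J$, $M\ge CR^2(J+S)$ and $\delta\le c/R$. There is an input distribution, depending only on $Q,M,R$, under which every $(J,S,\delta)$-limited process satisfies
$$\Pr[\text{the input is valid and the output is not }s_R]\ge0.9 .$$

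*Proof.* See Appendix C.

## V. Extension to Digital Links

**Theorem 3.** Let two devices exchange bits over a noiseless link, with common randomness and unlimited local computation. Suppose $K\ge C$, $q\ge CK\log K\log q$ and $G\ge C\varepsilon\log^4K$. Under Assumptions 1–3, the least worst-case number of bits with which one device can find an $\varepsilon$-stationary point with probability $2/3$ is $\Theta(qK)$.

*Proof.* See Appendix E.

## VI. Conclusion

We have determined the worst-case order of the number of rounds for non-convex OTA-FL in high dimension, with comparable channel gains, accurate CSI and hard power constraints. In this regime, the cost of either noisy link survives arbitrary coding and unlimited local computation.

The results do not exclude gains from local steps for convex losses or for sufficiently similar local losses. They also leave open dimensions $q\ll K$, average power constraints, large CSI errors, and the factor $\log^4K$ for intermediate $G$.

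## Appendix A: Proofs of Lemma 1 and Theorem 1

Auxiliary notation is local to each appendix.

*Proof of Lemma 1.* Let $g_i$ be the senders' vectors and $\hat g$ the estimate of their sum. Let $U$ be a fresh, uniformly random rotation. Put $D=2200$, and let $[\cdot]$ reduce each coordinate modulo $D$ into $[-D/2,D/2)$.

Sender $i$ transmits $\xi_i=(2/D)[\sqrt q\,Ug_i/\varrho]$ as in Section III-A. The receiver multiplies by $D/2$, subtracts $\sqrt q\,U\hat g/\varrho$ and reduces modulo $D$. It obtains $[e+n]$, where
$$e=\sqrt q\,U\Big(\sum_ig_i-\hat g\Big)\Big/\varrho$$
and $n$ collects the noise and the CSI error. By Assumption 4 and Gaussian concentration, $O(1+1/\gamma)$ repetitions give $\|n\|\le\sqrt q/1000$, except with probability $e^{-cq}$.

For a scalar $x$, we have $|x-[x]|\le4(|x|-D/4)_+$. With $\mathcal Q=[-D/4,D/4]^q$, it follows that
$$\|[e+n]-e\|\le5\|n\|+4\operatorname{dist}(e,\mathcal Q).$$
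The vector $e$ is uniform on a sphere of radius at most $\sqrt q$, so $\mathbb Ee_1^4\le3$. Since $(|x|-D/4)_+\le x^2/D$, we get $\mathbb E\operatorname{dist}(e,\mathcal Q)^2\le3q/D^2$.

The distance is 1-Lipschitz. By concentration on the sphere, it is at most $(\sqrt3+1)\sqrt q/D$, except with probability $Ce^{-cq}$. Hence $\|[e+n]-e\|\le\sqrt q/100$. Undoing the rotation and scaling proves the lemma. ∎

*Proof of Theorem 1.* Put $\bar g_j=\frac1m\sum_i\nabla F_i(w_j^i)$. We maintain
$$\|w_j^i-w_j\|\le\frac{\varepsilon}{8L},\qquad\|\hat g_j-\bar g_j\|\le\frac\varepsilon8. \tag{2}$$
Each step has length $\varepsilon/(2L)$, so Lemma 1 restores the first inequality. It follows that each local gradient increment has norm at most $\varepsilon$.

A refresh brings the gradient error below $\varepsilon/16$ in $O(1+\kappa^2/(m^2\gamma_u))$ rounds. If $\kappa=G/\varepsilon$, this follows from (1) with $\varrho=G$. If $\kappa=m$, apply Lemma 1 to the sum of the gradients with $\varrho=2m\varepsilon$. In that case the first refresh needs $O(\log(2K))$ applications, because $\|\nabla F(0)\|\le\varepsilon\sqrt{2K}$.

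There are at most $\kappa$ increments between refreshes. Repeat each $O(1+\kappa/(m^2\gamma_u))$ times. By (1), their total bias and noise have norm at most $\varepsilon/16$, except with probability $e^{-cq}$. This restores the second inequality in (2).

Now (2) gives $\|\hat g_j-\nabla F(w_j)\|\le\varepsilon/4$, so any output is $\varepsilon$-stationary. Each step decreases $F$ by at least
$$\frac{\varepsilon}{2L}\cdot\frac\varepsilon2-\frac L2\Big(\frac{\varepsilon}{2L}\Big)^2=\frac{\varepsilon^2}{8L}.$$
There are therefore at most $8K$ steps and $O(K/\kappa)$ refreshes. When $\kappa=m$, the first refresh is absorbed because $\log(2K)=O(K/m)$. Adding the costs gives the stated bound. The total failure probability is $O(mK)e^{-cq}\le1/3$. ∎

## Appendix B: Proof of Lemma 2

### 1) Building blocks

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
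$$\theta_a(x)=\theta(x-a),\qquad\bar\theta_a=1-\theta_a,\qquad\Lambda_{a,b}(x)=\int_x^\infty\theta_{a-1}\bar\theta_b .$$
The function $\Lambda_{a,b}$ is nonincreasing, takes values in $[0,b-a+2]$, has slope $-1$ on $[a,b]$, and vanishes beyond $b+1$. Define
$$g=\bar\theta_2,\quad\chi=\bar\theta_5,\quad\psi=\Lambda_{2,3},\quad\varphi=\Lambda_{2,50},\quad D(t)=\Lambda_{-21,21}(-t),$$
$$H(x)=\int_{-\infty}^x\theta(2y-1)\,dy,\qquad\Phi(x)=5\int_{-\infty}^x\theta_{20}(y)\,dy .$$
All functions that we apply to norms are constant near zero, so the compositions are smooth.

Choose codewords $e_j\in\mathbb R^n$ for $j\in[M]$, and $c_\tau\in\mathbb R^{n'}$ for all nodes $\tau$. In each code, take norms equal to $20$ and pairwise distances at least $20$. Greedy packing permits $n=O(\log M)$ and $n'=O(R\log Q)$. Put $e_\bot=0$.

Level $0$ has one variable $Z\in\mathbb R^n$. Level $\ell\in\{1,\dots,r\}$ has a clock $t_\ell\in\mathbb R$, registers $Y_\ell,Y'_\ell\in\mathbb R^{n'}$, and scalars $z_\ell,z'_\ell$. The coordinates of $w$ are the variables of each level $\ell$ multiplied by
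$$\rho_\ell=2^\ell/(\ell+1)^2 .$$
They fit in $\mathbb R^q$, and any remaining coordinates are ignored. All gradients and unit vectors below refer to $w$.

### 2) Bob's function

Let $E_\ell(\tau)$ be the set of nodes $2^\ell$ levels below $\tau$. Put
$$\eta_\sigma(z)=v_\sigma\,g(|z-10|),\qquad k_\sigma(Y,z)=\eta_\sigma(z)\,g(\|Y-c_\sigma\|).$$
For $|\tau|\le R-2^\ell$, we define a reward $W_\tau^\ell\in[0,B_\ell]$ and output weights $o^\ell_{\tau,\sigma}$, $\sigma\in E_\ell(\tau)$.

At level $0$, set $B_0=0$, $W^0_\tau=0$, and, for each symbol $p$,
$$o^0_{\tau,\tau p}=\sum_{j:\,b_\tau(j)=p}g(\|Z-e_j\|).$$
At level $\ell\ge1$, omit the subscript $\ell$ from the variables and from $\rho$. Put $B=B_{\ell-1}+50\rho$ and
$$V_\tau(Y)=W_\tau^{\ell-1}+\rho\sum_{\sigma\in E_{\ell-1}(\tau)}o^{\ell-1}_{\tau,\sigma}\,\varphi(\|Y-c_\sigma\|).$$
Define
$$\begin{aligned}W_\tau^\ell={}&\bar\theta_1(t)V_\tau(Y)+\rho(44-D(t))\\&+\sum_{\sigma\in E_{\ell-1}(\tau)}\Big\{k_\sigma(Y,z)\big[\theta_1(t)B+\theta_7(t)V_\sigma(Y')+2\rho D(t)\big]+\rho\,\eta_\sigma(z)\psi(\|Y-c_\sigma\|)\Big\},\end{aligned}$$
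and $o^\ell_{\tau,\sigma}=k_\sigma(Y',z')$.

Informally, the lower levels first traverse half of the segment and store the result in $Y$. The clock then advances, and the same lower levels traverse the second half and store the result in $Y'$.

In each sum the summands have separated supports, so at most one is nonzero near any point. Hence $0\le V_\tau\le B$, and we may take
$$B_\ell=2B_{\ell-1}+235\rho_\ell\le235\cdot2^\ell .$$
Finally, let
$$\Omega_\ell=\sum_{j=1}^\ell\rho_j\big[\Phi(|t_j|)+\Phi(\|Y_j\|)+\Phi(\|Y_j'\|)\big],\qquad f_B=\Omega_r-W^r_\varnothing .$$

### 3) Alice's function

Alice assigns targets to $Z$ and to the scalars. Put
$$\zeta(Y)=10\sum_{\sigma:\,X_\sigma\ne\bot}\chi(\|Y-c_\sigma\|),\qquad A_\tau^0=e_{X_\tau},$$
$$A_\tau^\ell=\bar\theta_3(t_\ell)A_\tau^{\ell-1}+\theta_5(t_\ell)\sum_{\sigma\in E_{\ell-1}(\tau)}\chi(\|Y_\ell-c_\sigma\|)A_\sigma^{\ell-1}.$$
With $\mu_\ell=C(\ell+1)^3$, define
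$$f_A=\mu_0H(\|Z-A^r_\varnothing\|)+\sum_{\ell=1}^r\mu_\ell\rho_\ell\big[H(|z_\ell-\zeta(Y_\ell)|)+H(|z'_\ell-\zeta(Y'_\ell)|)\big].$$

### 4) Smoothness and gap

Near any point,
$$W^\ell_\tau=\alpha W^{\ell-1}_{\tau'}+U$$
for a single node $\tau'$. Here $\alpha\in[0,1]$ is either $\bar\theta_1(t)$ or $k_{\tau'}(Y,z)\theta_7(t)$, and $U$ involves only levels $\ell$ and $\ell-1$.

For $j=1,2$, the $j$th derivatives of $\alpha$ are $O(\rho_\ell^{-j})$. Those of $U$ are $O(2^\ell\rho_\ell^{-j})$, since $\rho_{\ell-1}\ge\rho_\ell/2$. Thus uniform gradient and Hessian bounds for $W^\ell_\tau$ satisfy
$$G_\ell\le G_{\ell-1}+C2^\ell/\rho_\ell,\qquad L_\ell\le L_{\ell-1}+CG_{\ell-1}/\rho_\ell+C2^\ell/\rho_\ell^2 .$$
This gives $G_\ell=O((\ell+1)^3)$ and $L_\ell=O(\sum_j(j+1)^52^{-j})=O(1)$.

For $\ell\ge j+2$, neither $\alpha$ nor $U$ involves level $j$. The partial gradient of $W^r_\varnothing$ in level $j$ is therefore at most $G_{\min\{j+1,r\}}$. Choose the constant in $\mu_j$ so that this is at most $\mu_j-1$.

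Similarly, $A^\ell_\tau$ is locally a level-$\ell$ multiplier in $[0,1]$ times a single $A^{\ell-1}_{\tau'}$, and its norm is at most $20$. Since $\sum_\ell1/\rho_\ell<\infty$, its first two derivatives are $O(1)$.

The level-$\ell$ terms of $f_A$ consequently have gradient $O(\mu_\ell)$ and Hessian $O(\mu_\ell/\rho_\ell)$. Those of $\Omega_r$ have gradient $O(1)$ and Hessian $O(1/\rho_\ell)$. Summing proves part 1.

We have $f\ge-B_r$. Since $\zeta(0)=0$, we also have $f(0)\le20\mu_0$. This proves part 2.

### 5) Reduction to an ideal reward

Fix a valid input. If $Z$ or one of the scalars is at distance at least $1$ from its target, the corresponding partial gradient of $f_A$ has norm $\mu_\ell$. Then $\|\nabla f\|\ge1$. It remains to consider the open set $\mathcal O$ on which all these deviations are less than $1$.

On $\mathcal O$, whenever $\|Y-c_\sigma\|\le4$, the value $\eta_\sigma(z)$ is the indicator that $\sigma$ lies on the path. The same holds for $Y',z'$.

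Let $\tau$ be on the path. Let $\sigma$ and $\sigma'$ be the path nodes $2^{\ell-1}$ and $2^\ell$ levels below it, and put $d=\|Y-c_\sigma\|$ and $d'=\|Y'-c_{\sigma'}\|$. Starting from $\overline W^0_\tau=0$ and $\bar o^0_\tau=1$, define
$$V=\overline W_\tau^{\ell-1}+\rho\,\bar o_\tau^{\ell-1}\varphi(d),\qquad V'=\overline W_\sigma^{\ell-1}+\rho\,\bar o_\sigma^{\ell-1}\varphi(d'),\qquad\bar o^\ell_\tau=g(d'),$$
$$\overline W_\tau^\ell=\bar\theta_1(t)V+g(d)\big[\theta_1(t)B+\theta_7(t)V'+2\rho D(t)\big]+\rho(44-D(t))+\rho\psi(d). \tag{3}$$
As before, $V,V'\in[0,B]$.

Suppose the scalar deviations are less than $1$ and $\|Z-A_\tau^\ell\|<1$. Then $W_\tau^\ell=\overline W_\tau^\ell$, and the output weights vanish except at the path node, where the weight is $\bar o_\tau^\ell$. At level $0$, this is the rule defining the path. For the induction step, $\bar\theta_1(t)\neq0$ implies $A_\tau^\ell=A_\tau^{\ell-1}$, while $g(d)\theta_7(t)\ne0$ implies $A^\ell_\tau=A_\sigma^{\ell-1}$. So the induction hypothesis applies to every lower-level term with a nonzero multiplier.

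In particular, $W^r_\varnothing=\overline W^r_\varnothing$ on $\mathcal O$.

### 6) A direction of progress

**Claim.** Wherever $\bar o_\tau^\ell<1$, there is a unit vector $e$ in the clocks and registers of levels at most $\ell$ such that
$$\partial_e(\overline W_\tau^\ell-\Omega_\ell)\ge1,\qquad\partial_e\bar o_\tau^\ell\ge0 .$$

We use induction on $\ell$. The claim is vacuous at level $0$.

To *pull* $Y$ means to move it toward $c_\sigma$. This does not decrease (3). It does not increase $\Omega_\ell$, because $\|c_\sigma\|=20$. If $d>50$, then $\|Y\|>30$, and pulling decreases $\Omega_\ell$ at rate at least
$$5\,\frac{\|Y\|-20}{\|Y\|+20}\ge1 .$$
The same facts hold for pulling $Y'$ toward $c_{\sigma'}$. There are five cases.

- **$2\le d\le3$.** Pull $Y$. The term $\rho\psi(d)$ increases at rate $1$.
- **$d>3$ and $t>1$.** Decrease $t$. Here $g(d)=0$, and no term of $\overline W^\ell_\tau-\Omega_\ell$ decreases. The term $-\rho D(t)$ supplies rate $1$ if $t\le21$. Otherwise $-\Omega_\ell$ supplies it.
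- **$d<2$ and $t<8$.** Increase $t$. Here (3) equals
$$B-\bar\theta_1(t)(B-V)+\theta_7(t)V'+\rho(44+D(t))+\rho\psi(d).$$
No term decreases, and $\Omega_\ell$ does not increase. The term $\rho D(t)$ supplies rate $1$ if $t\ge-21$. Otherwise $-\Omega_\ell$ supplies it.
- **$d>3$ and $t\le1$.** The lower levels enter (3) only through $V$, with coefficient $1$. If $\bar o_\tau^{\ell-1}<1$, use the direction given by the induction hypothesis. It does not decrease the second term of $V$. If $\bar o_\tau^{\ell-1}=1$, pull $Y$. Then $\rho\varphi(d)$ supplies rate $1$ for $d\le50$, and $-\Omega_\ell$ supplies it for $d>50$.
- **$d<2$ and $t\ge8$.** Argue in the same way with $V'$ and $Y'$. Here $d'>2$ because $\bar o^\ell_\tau<1$.

None of these moves increases $d'$. This proves the claim.

Now let $w\in\mathcal O$ have $\bar o^r_\varnothing<1$. Move in the direction from the claim, and move $Z$ and the scalars so that their deviations from their targets stay fixed. The target of $Z$ is $O(1)$-Lipschitz in $w$. Each scalar target depends on its own register and is also $O(1)$-Lipschitz in the coordinates of $w$. The total speed is therefore $O(1)$.

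Along this motion $f_A$ is constant and $f_B$ decreases at rate at least $1$. Hence $\|\nabla f(w)\|>c_0$ for an absolute $c_0\in(0,1)$.

Consequently, $\|\nabla f(w)\|\le c_0$ forces $g(\|Y'_r-c_{s_R}\|)=1$. The nearest codeword to $Y_r'$ is then $c_{s_R}$, which proves part 3. ∎

## Appendix C: Proof of Lemma 3

### 1) The input distribution

Give each non-root node $\tau$ an independent uniform owner $O_\tau\in\{A,B\}$.

- If $O_\tau=A$, set $v_\tau=0$. Let $X_\tau$ be $\bot$ with probability $1/2$, and uniform on $[M]$ otherwise.
- If $O_\tau=B$, set $X_\tau=\bot$ and let $v_\tau$ be a fair bit.

Let $V_\tau=\{p:v_{\tau p}=1\}$. Given $v$, draw all table entries independently, with $b_\tau(j)$ uniform on $V_\tau$. If $V_\tau$ is empty, use $[Q]$ instead.

Draw independent uniform $a_0,\dots,a_R\in[M]$, and define $s_{k+1}=s_kb_{s_k}(a_k)$. In *world $k$*, overwrite $X_{s_j}$ by $a_j$ for $j\le k$. The distribution in the lemma is world $R$. Its input is valid whenever every $V_{s_k}$, $k<R$, is nonempty.

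### 2) An ideal experiment

Put $\Gamma_k=(O,s_k,a_0,\dots,a_k)$. In world $k$, Alice's input is independent of Bob's input and the later $a_j$, given $\Gamma_k$.

For a partial transcript $\pi$, let $\mathcal L_k(\pi)$ be the product of the densities of Alice's messages, averaged over her input in world $k$ given $\Gamma_k$. Number the epochs $0,\dots,R-1$. Let $\Pi_k$ be the transcript through epoch $k$, with $\Pi_{-1}$ empty.

In the *ideal experiment*, $(O,v,b,a)$ has the same law as above. At the start of epoch $k$, Alice draws a new input from its world-$k$ law given $\Gamma_k$, reweighted by the likelihood of her earlier messages. If $\mathcal L_k(\Pi_{k-1})=0$, she omits the reweighting. The epoch is then run normally.

Apart from that exceptional case, her messages in epoch $k$ contribute the factor $\mathcal L_k(\Pi_k)/\mathcal L_k(\Pi_{k-1})$ to the joint density. Put
$$\eta=\frac1{20R},\qquad\omega_k=\frac{\mathcal L_{k+1}(\Pi_k)}{\mathcal L_k(\Pi_k)},\qquad\mathcal G_k=\{\omega_j\ge1-\eta\text{ for all }j<k\}.$$
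The factors of Bob and Nature are the same in all experiments. By telescoping, on $\mathcal G_k$ the densities of $(O,v,b,a,\Pi_{\min\{k,R-1\}})$ satisfy
$$\frac{\text{density in world }k}{\text{ideal density}}=\prod_{j<k}\omega_j\ge0.95 . \tag{4}$$

### 3) The next symbol stays hidden

Fix $k<R$. Let $\mathcal C$ consist of $O$, $v$, all tables at depths less than $k$, and $a_0,\dots,a_{k-1}$. It determines $s_k$. Put $\mathcal H_k=(\mathcal C,a_k,\Pi_k)$ and $p^*=b_{s_k}(a_k)$.

We claim that, in the ideal experiment, replacing $p^*$ by a fresh sample from its prior law given $\mathcal C$ changes the law of $(\mathcal H_k,p^*)$ by at most
$$u=2\delta+\sqrt{\frac{J+S}{2M}} \tag{5}$$
in total variation.

Condition (A) also holds in the ideal experiment, by convexity of relative entropy. The chain rule gives $I(b_{s_k};\Pi_{k-1}\mid\mathcal C)\le J$. With the seed and sketch of epoch $k$, we obtain
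$$I(b_{s_k};\Pi_{k-1},U,\phi\mid\mathcal C)\le J+S .$$
The $M$ entries of this table are independent given $\mathcal C$. The information about a single entry is therefore at most $(J+S)/M$ on average.

The index $a_k$ is uniform and independent of all variables in this inequality. By Pinsker's inequality, $p^*$ is within $\sqrt{(J+S)/(2M)}$ of being independent of $(\Pi_{k-1},U,\phi,a_k)$ given $\mathcal C$.

These variables and $\mathcal C$ suffice to generate Alice's new input. By (B), they also generate the epoch up to error $\delta$. Passing to the simulated epoch and back proves (5).

### 4) Planting at most children has little effect

For $p\in[Q]$ and $x\in[M]\cup\{\bot\}$, define $\mathcal L^{p,x}$ in the same way as $\mathcal L_k$, but with $X_{s_kp}$ forced to equal $x$. Let $\Gamma^{-p}$ be $\Gamma_k$ with the owner of $s_kp$ omitted. Define
$$\beta_p=\frac1M\#\big\{j:\mathcal L^{p,j}(\Pi_k)<(1-\eta)\mathcal L^{p,\bot}(\Pi_k)\big\}.$$
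This is a function of $(\Gamma^{-p},\Pi_k)$. We show that, in world $k$,
$$\mathbb E\sum_{p\in V_{s_k}}\beta_p\le\frac{\sqrt{JQ}}{\eta}. \tag{6}$$

Given $\Gamma_k$, the pairs $(X_{s_kp},v_{s_kp})$ are independent. Thus the quantities
$$I_p=I(X_{s_kp},v_{s_kp};\Pi_k\mid\Gamma_k)$$
sum to at most $J$. Write $I_p=(I_p^A+I_p^B)/2$ according to the owner of $s_kp$.

Let $P^{x,\nu}$ be the law of $(\Gamma^{-p},\Pi_k)$ given that this pair equals $(x,\nu)$. This law does not depend on the owner. Apply Pinsker's inequality to the mixture for each owner, and then the triangle inequality. This gives
$$\frac1M\sum_j\mathrm{TV}(P^{\bot,0},P^{j,0})\le\sqrt{2I_p^A},\qquad\mathrm{TV}(P^{\bot,0},P^{\bot,1})\le\sqrt{2I_p^B}.$$

The inputs are conditionally independent, so Bob's factor cancels in the density ratio of $P^{j,0}$ to $P^{\bot,0}$. That ratio is $\mathcal L^{p,j}/\mathcal L^{p,\bot}$. The first inequality therefore gives $\eta\,\mathbb E^{\bot,0}\beta_p\le\sqrt{2I_p^A}$. The second then gives
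$$\mathbb E^{\bot,1}\beta_p\le\frac{\sqrt{2I^A_p}+\sqrt{2I_p^B}}{\eta}\le\frac{\sqrt{8I_p}}{\eta}.$$
The event $p\in V_{s_k}$ is the event that the pair equals $(\bot,1)$, and has probability $1/4$. Summing over $p$ and using Cauchy–Schwarz proves (6).

### 5) Conclusion

Call $s_k$ *large* if $|V_{s_k}|\ge Q/8$. By Hoeffding's inequality, this fails with probability at most $e^{-Q/32}$. Let $\bar\beta$ be the average of $\beta_p$ over $V_{s_k}$ if $s_k$ is large, and let it be $1$ otherwise.

If $s_k$ is large, then Bob owns $s_{k+1}$. Hence
$$\mathcal L_k=\mathcal L^{p^*,\bot},\qquad\mathcal L_{k+1}=\mathcal L^{p^*,a_{k+1}} .$$
In the ideal experiment, $a_{k+1}$ is independent of $(\mathcal H_k,p^*)$. The event $\mathcal G_k$ and all $\beta_p$ are determined by $\mathcal H_k$. Using (5), (4) and (6), in this order, gives
$$\begin{aligned}\Pr_{\rm ideal}\big[\mathcal G_k\text{ and }(\omega_k<1-\eta\text{ or }s_k\text{ is not large})\big]&\le u+\mathbb E_{\rm ideal}[1_{\mathcal G_k}\bar\beta]\\&\le u+1.1\Big(e^{-Q/32}+\frac8\eta\sqrt{J/Q}\Big).\end{aligned}$$
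Under the hypotheses of the lemma, the sum over $k<R$ is at most $0.01$.

By (5) with $k=R-1$, the ideal probability that $s_{R-1}$ is large and the output equals $s_R$ is at most $u+8/Q\le0.01$.

So with ideal probability at least $0.98$, the event $\mathcal G_R$ holds, every $s_k$ with $k<R$ is large, and the output is wrong. By (4), this event has probability at least $0.95\cdot0.98>0.9$ in world $R$. ∎

## Appendix D: Proof of Theorem 2

### 1) Assigning the losses

Choose a set $A$ of $m_A\le m/2$ devices. Put
$$\kappa_0=m/m_A,\qquad\gamma=\min\{m_A^2\gamma_u,\gamma_d\}.$$
Suppose $K\ge C_1\kappa_0$ and $G\ge C_1\kappa_0\varepsilon\log^4K$ for a sufficiently large absolute $C_1$. We prove that every successful protocol has
$$T\ge c\,\frac K{\kappa_0}\Big(1+\frac1\gamma\Big). \tag{7}$$

This implies the theorem. The choice $m_A=\lfloor m/2\rfloor$ gives the terms $K$ and $K/\gamma_d$. The choice $m_A=\min\{\lfloor m/2\rfloor,\lceil C_1m/\kappa_-\rceil\}$ gives
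$$\frac{\kappa_-}{C_1+1}\le\kappa_0\le\max\Big\{3,\frac{\kappa_-}{C_1}\Big\}.$$
For this choice, $K/(\kappa_0m_A^2\gamma_u)=K\kappa_0/(m^2\gamma_u)$ gives the uplink term. Both choices satisfy the conditions of (7).

Let $R$ be the largest power of two not exceeding $c_0^2K/(C_0^2\kappa_0)$, and put $\varrho=\kappa_0C_0\varepsilon/(c_0L)$. With $Q,M$ chosen below, set
$$F_i(w)=\frac{\varepsilon\varrho}{c_0}\begin{cases}\dfrac m{m_A}f_A(w/\varrho),&i\in A,\\[2mm]\dfrac m{m-m_A}f_B(w/\varrho),&i\notin A.\end{cases}$$
By Lemma 2, Assumptions 1–3 hold. For valid inputs, every $\varepsilon$-stationary point reveals $s_R$.

### 2) The associated process

Put $T_0=1+\lfloor c_1/\gamma\rfloor$ for a small absolute $c_1$. Since $\gamma\ge\lambda/q$, we have $T_0\le q$. Suppose a successful protocol uses at most $RT_0$ rounds. Pad it to this length and fix its common randomness. Each epoch consists of $T_0$ rounds.

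Split the uplink noise into two independent $\mathcal{CN}(0,I/2)$ parts. Alice's message is the received contribution of $A$ plus one part. Bob's message is the contribution of the remaining devices plus the other part. The PS observes their sum. Nature's message consists of all $m$ downlink outputs.

This is a process in the sense of Section IV-B. The relative entropy of $\mathcal{CN}(\mu,I/2)$ from $\mathcal{CN}(0,I/2)$ is $2\|\mu\|^2$. Thus (A) holds with
$$J=2RT_0qm^2(1+\gamma_u)=e^{O(\lambda)}.$$

### 3) Sampling from a list of noise vectors

Put $\delta_1=(mq)^{-4}$. Let $P=\mathcal{CN}(\mu,\sigma^2I)$ and $P_0=\mathcal{CN}(0,\sigma^2I)$, with $\|\mu\|^2/\sigma^2\le E$. Someone who knows $\mu$ can select from
$$N=\lceil2e^{2E}/\delta_1^2\rceil$$
independent samples of $P_0$ so that the selected vector has law within $2\delta_1$ of $P$.

To see this, let $\ell=dP/dP_0$ and $a=e^{2E}/\delta_1$. Accept each candidate with probability $\min\{\ell,a\}/a$, and select the first one accepted. Since $\mathbb E_P\ell\le e^{2E}$, we have $P(\ell>a)\le\delta_1$. The accepted law is therefore within $\delta_1$ of $P$. The probability of accepting nothing is at most $e^{-N/(2a)}\le\delta_1$.

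We also round the signal of each device outside $A$ to Euclidean accuracy $\delta_1/(m\sqrt{1+\gamma_u})$. A rounded signal has $e^{O(q\lambda)}$ possible values. By Pinsker's inequality, rounding changes the law of each of Bob's messages by at most $\delta_1$.

### 4) The sketch

Fix the transcript preceding an epoch. We give a sketch for each of the two possible values of $\gamma$.

**Case $\gamma=m_A^2\gamma_u$.** Take $E=2q\gamma$. The seed labels an $N$-ary tree of depth $T_0-1$. Each vertex carries fresh downlink noises and Bob's noise for one round. Each edge carries a pure-noise candidate for Alice's message.

Given Bob's input and the seed, one can run the protocol down every branch. At each vertex, the earlier labels and messages determine the PS's broadcast, the gains, the downlink outputs and the rounded signals of Bob's devices. The sketch lists these rounded signals at every vertex.

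A simulator that knows $X$ follows one branch. At each vertex it computes the mean of Alice's message and selects an edge by rejection sampling. In the last round it samples her message directly. The labels used in each round are independent of the earlier selections, so the error is at most $3\delta_1$ per round.

**Case $\gamma=\gamma_d$.** Take $E=q\gamma$. The seed contains the downlink outputs of the epoch's first round, drawn from their correct law. It also contains a separate $N$-ary tree of depth $T_0-1$ for each device outside $A$. The edges carry pure-noise candidates for that device's next downlink output.

Bob's input and a vertex determine that device's next signal, because a device sees only its own downlink outputs. The sketch lists all these signals after rounding.

The simulator runs the PS and the devices in $A$, and draws their channel noises. It selects an edge for each remaining device by independent rejection sampling. The error is at most $(2m+1)\delta_1$ per round.

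In both cases, $\log N=O(q\gamma+\lambda)=O(q\gamma)$. The sketch lists at most $mT_0N^{T_0-1}$ rounded signals. Hence (B) holds with
$$S=\exp\big(O(c_1q)+O(\lambda)\big),\qquad\delta\le3mq\delta_1\le c/R .$$
These bounds do not depend on $Q$, $M$ or the fixed randomness.

### 5) The contradiction

Choose $Q=\lceil CR^4J\rceil$ and $M=\lceil CR^2(J+S)\rceil$. Then
$$\log Q=O(\lambda),\qquad\log M=O(c_1q)+O(\lambda).$$
For sufficiently small $c_1$, the assumption $q\ge C\lambda K\log K$ gives the dimension required by Lemma 2.

Lemma 3 applies to every value of the common randomness, with the same input distribution. Averaging shows that the input is valid and the protocol fails with probability at least $0.9$. For a successful protocol, this probability is at most $1/3$.

Therefore $T>RT_0$, which proves (7). ∎

## Appendix E: Proof of Theorem 3

*Lower bound.* Use the losses of Appendix D with $m=2$ and $m_A=1$, so that $R=\Theta(K)$. Take $J=qR$ and $Q=\lceil CR^4J\rceil$.

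Suppose a protocol uses at most $c_1qR/4$ bits. The device producing the output can append its decoded value of $s_R$. This costs $O(R\log Q)\le c_1q/4$ additional bits. Fix the common randomness and divide the padded transcript into $R$ epochs of $\lfloor c_1q\rfloor$ bits.

Condition (A) holds with uniform reference bits. For (B), the sketch lists Bob's next bit after every possible partial transcript of the epoch. This gives $\delta=0$ and $S\le2^{c_1q+1}$. With $M=\lceil CR^2(J+S)\rceil$ and sufficiently small $c_1$, Lemmas 2 and 3 give a contradiction as before.

*Upper bound.* We use quantization with side information, as in [12], [21]. Fix a maximal $\varepsilon/8$-separated subset of $\mathbb R^q$. For $\varrho\ge\varepsilon$, greedy coloring with $(C\varrho/\varepsilon)^q$ colors gives distinct colors to points within distance $4\varrho$.

Suppose device 2 knows $\nabla F_1(w)$ to within $\varrho$. Device 1 sends the color of a nearest point of the subset. Device 2 then recovers that gradient to within $\varepsilon/8$, at a cost of $O(q\log(2\varrho/\varepsilon))$ bits.

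At $w=0$, the estimate $-\nabla F_2(0)$ has error at most $2\varepsilon\sqrt{2K}$. The first exchange therefore costs $O(q\log K)$ bits.

After each exchange, device 2 has an estimate $\hat g$ within $\varepsilon/4$ of $\nabla F(w)$. It stops if $\|\hat g\|\le3\varepsilon/4$. Otherwise it uses $O(q)$ bits to send a unit vector $e$ within $1/10$ of $\hat g/\|\hat g\|$, and both devices replace $w$ by $w-\varepsilon e/(4L)$.

Each such step decreases $F$ by at least $c\varepsilon^2/L$. The previous estimate of $\nabla F_1$ remains accurate to within $\varepsilon$, so the next exchange costs $O(q)$ bits. The total is $O(qK)$. ∎
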